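# A Dichotomy for Interpolation with Unknown Local Utilities over Finite Lattices and Their Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting finitely many evaluated alternatives by a polynomial of local utilities, when both the polynomial and the utilities are unknown. Couceiro, Maróti, Waldhauser and Zádori identified a tractable case: at most three attributes over a finite distributive lattice. We show that, unless P = NP, neither the lattices nor the operations in this case can be made more general. Over every finite nondistributive lattice, the problem is NP-complete with two attributes. Over every finite lattice, it is NP-complete with three attributes once polynomials may use an additional operation that is not a lattice polynomial. We also complete the proof of the tractable case. Finally, when a distributive lattice is supplied in the input through its poset of join-irreducibles, we show that the problem is in P for two attributes and NP-complete for three.

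*Keywords:* Preference modelling; lattice polynomial; Sugeno integral; distributivity; complexity dichotomy.

## 1. Motivation

In qualitative decision aid, an alternative $\mathbf x\in X_1\times\dots\times X_n$ is often evaluated in a finite lattice $L$ by a model

$$U(\mathbf x)=p(\varphi_1(x_1),\dots,\varphi_n(x_n)).\tag{1}$$

The maps $\varphi_i:X_i\to L$ are local utility functions, and $p$ is a polynomial, for instance a Sugeno integral. The models that agree with given examples form their version space. We ask how hard it is to decide whether this space is nonempty.

For distributive $L$ and known local utilities, the interpolating polynomials were described in [2]. Couceiro, Maróti, Waldhauser and Zádori [3] treated unknown local utilities. Their Theorem 11 places the decision problem in P for $n\le3$. Their Theorem 12 shows NP-completeness for $n\ge4$ when all attributes share one utility function. Both concern a fixed distributive lattice.

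There are three natural ways in which one might hope to extend the tractable case. One could allow further operations, such as t-norms, negations or implications. One could allow nondistributive lattices, which have other patterns of incomparability. Or one could let the lattice vary, and ask for an algorithm that is polynomial in the size of the set representation used in [3]. We obtain a lower bound in each direction.

1. Adding to a finite lattice **any** operation that is not a lattice polynomial makes interpolation with three attributes NP-complete (Theorem 4).
2. Over **every** finite nondistributive lattice, interpolation with two attributes is NP-complete (Theorem 8).
3. If a distributive lattice is given by its poset of join-irreducibles, interpolation is in P for two attributes and NP-complete for three (Theorems 11 and 12).

The proof of Theorem 11 in [3] treats the coordinates of the set representation independently. This decides solvability over the Boolean algebra generated by $L$, which does not imply solvability over $L$. The statement is nevertheless true, and we prove it in Theorem 9. Consequently, if P $\ne$ NP, tractability with three attributes characterizes distributive lattices among all finite lattices with additional operations, up to having the same polynomials.

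The closest earlier characterization that we know is due to Schwarz [12]: solvability of one polynomial equation over a finite lattice is in P if the lattice is distributive, and NP-complete otherwise. Idziak and Krzaczkowski [8] studied the circuit version for much wider classes of algebras. In those problems, the input contains polynomials in arbitrarily many variables. Here the polynomial has two or three variables and is chosen by the solver, so a reduction must control every possible choice.

Section 2 fixes terminology, and Sec. 3 proves the first two lower bounds. Section 4 shows by an example that the coordinates of a distributive lattice interact. Section 5 determines the effect of this interaction on complexity, and Sec. 6 lists remaining questions.

All our results concern exact interpolation, with no order prescribed on the attribute sets. Additional operations may be composed freely. We make no claim about restricted families, such as a single layer of t-norms followed by a join.

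## 2. Preliminaries

All lattices are finite and have at least two elements. We write $[n]=\{1,\dots,n\}$. An *expanded lattice* is an algebra $\mathbf A=(L;\wedge,\vee,F)$, where $F$ is any set of finitary operations on the lattice $L$. Its *polynomials* are the functions built from its operations, projections and constants. Those built without $F$ are *lattice polynomials*. We call $\mathbf A$ *purely distributive* if $L$ is distributive and every member of $F$ is a lattice polynomial.

The two decision problems of [3] make sense in this generality.

**Problem Pseudo$(n,\mathbf A)$.** The input consists of finite sets $X_1,\dots,X_n$, a set $C\subseteq X_1\times\dots\times X_n$ of *examples*, and a *labelling* $f:C\to L$. Does $f$ extend to a function (1) in which $p$ is a polynomial of $\mathbf A$?

**Problem Quasi$(n,\mathbf A)$.** The question is the same, with $X_1=\dots=X_n=X$ and the requirement $\varphi_1=\dots=\varphi_n$.

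When $F$ is empty, we write $L$ for $\mathbf A$. Both problems are in NP, since the $n$-ary polynomials form a fixed finite set of functions. Taking the disjoint union of the attribute sets reduces Pseudo to Quasi [3, Remark 9]. Adding an attribute with a single value reduces Pseudo$(n,\mathbf A)$ to Pseudo$(n+1,\mathbf A)$. We therefore prove lower bounds for Pseudo and upper bounds for Quasi.

We use the standard facts that 2-SAT is in P, and that graph 3-colouring and positive 1-in-3-SAT are NP-complete [5, 11]. The last problem asks for a Boolean assignment making exactly one variable true in each of the given triples.

For digraphs, $G\to H$ means that there is a homomorphism from $G$ to $H$. A digraph is *smooth* if every vertex has an incoming and an outgoing arc.

**Theorem 1 ([1]).** *Let $H$ be a finite smooth digraph that does not retract onto a disjoint union of directed cycles, where a loop counts as a cycle. Then deciding whether $G\to H$ for an input digraph $G$ is NP-complete.*

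Finally, we recall the coordinate description of the distributive case. A distributive lattice $L$ is isomorphic to the lattice $\mathcal D(\Omega)$ of downsets of its poset $\Omega$ of join-irreducibles [4]. Its polynomials have the form

$$p(\mathbf y)=\bigvee_{I\subseteq[n]}\Big(c_I\wedge\bigwedge_{i\in I}y_i\Big),\tag{2}$$

where the coefficients can be taken to satisfy $c_I\le c_J$ for $I\subseteq J$.

For $\omega\in\Omega$, let $p_\omega:\{0,1\}^n\to\{0,1\}$ be the order-preserving function that takes the value 1 at the characteristic vector of $I$ exactly when $\omega\in c_I$. As in [3], encode $\varphi:X\to L$ by the sets $S_\omega=\{x:\omega\in\varphi(x)\}$. The families of sets and order-preserving Boolean functions obtained in this way are exactly those satisfying

$$\omega\le\omega'\ \Longrightarrow\ S_\omega\supseteq S_{\omega'}\ \text{ and }\ p_\omega\ge p_{\omega'}.\tag{3}$$

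Indeed, (3) says precisely that all $\varphi(x)$ and all $c_I$ are downsets. Writing $\chi_S$ for the indicator of $S$, the model interpolates $f$ if and only if, for every $\omega$ and every $\mathbf a\in C$,

$$p_\omega\big(\chi_{S_\omega}(a_1),\dots,\chi_{S_\omega}(a_n)\big)=1\iff\omega\in f(\mathbf a).\tag{4}$$

An example $\mathbf a$ is *positive at $\omega$* if $\omega\in f(\mathbf a)$, and *negative at $\omega$* otherwise. Let $P_\omega$ and $N_\omega$ be the sets of values occurring in examples that are positive and negative at $\omega$, respectively. If $\omega\le\omega'$, then $P_\omega\supseteq P_{\omega'}$ and $N_\omega\subseteq N_{\omega'}$.

## 3. Interpolation over Expanded Lattices

Fix an expanded lattice $\mathbf A$. All instances constructed in this section use only two labels.

### 3.1. Data with two consecutive labels

Let $\alpha\prec\beta$ be a covering pair of $L$. The polynomial

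$$r_{\alpha\beta}(x)=(x\vee\alpha)\wedge\beta$$

maps $L$ onto $\{\alpha,\beta\}$ and fixes both elements. Let $\mathcal U$ be the set of unary polynomials of $\mathbf A$ with values in $\{\alpha,\beta\}$, and define a quasi-order on $L$ by

$$x\sqsubseteq y\iff g(x)\le g(y)\ \text{ for all }g\in\mathcal U.$$

Identifying $x$ and $y$ when $x\sqsubseteq y\sqsubseteq x$ gives a poset $Q_{\alpha\beta}$. It has at least two elements, because $r_{\alpha\beta}$ is not constant.

Studying an algebra through such small polynomial images is an idea of tame congruence theory [7]. The next two lemmas are variants of classical arguments on polynomial completeness; compare Grätzer [6].

**Lemma 2.** *An instance of* Pseudo$(n,\mathbf A)$ *with labels in $\{\alpha,\beta\}$ is solvable if and only if it is interpolated by $h(\psi_1(x_1),\dots,\psi_n(x_n))$ for some maps $\psi_i:X_i\to Q_{\alpha\beta}$ and some order-preserving $h:Q_{\alpha\beta}^n\to\{\alpha,\beta\}$.*

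**Proof.** In a solution, $p$ can be replaced by $r_{\alpha\beta}\circ p$. So it suffices to show that a function $h:L^n\to\{\alpha,\beta\}$ is a polynomial exactly when it is monotone with respect to $\sqsubseteq$ in each variable.

If $h$ is a polynomial, fixing all variables but one gives a member of $\mathcal U$. Hence $h$ is monotone.

Conversely, for $x\in L$ let $g_x$ be the meet of all $g\in\mathcal U$ with $g(x)=\beta$. The constant $\beta$ is one such $g$, and $g_x(y)=\beta$ exactly when $x\sqsubseteq y$. Every monotone $h$ therefore satisfies

$$h(\mathbf y)=\alpha\vee\bigvee_{\mathbf x:\,h(\mathbf x)=\beta}\ \bigwedge_{i\in[n]}g_{x_i}(y_i),$$

and is a polynomial. ∎

**Lemma 3.** *If $Q_{\alpha\beta}$ is a two-element chain for every covering pair $\alpha\prec\beta$, then $\mathbf A$ is purely distributive.*

**Proof.** Put $r=r_{\alpha\beta}$. Since $r$ induces a nonconstant order-preserving map on a two-element chain, $x\sqsubseteq y$ is equivalent to $r(x)\le r(y)$. For every polynomial $p$ of $\mathbf A$, the function $r\circ p$ is monotone with respect to $\sqsubseteq$. Hence

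$$r(p(\mathbf y))=h_p(r(y_1),\dots,r(y_n))\tag{5}$$

for some order-preserving operation $h_p$ on $\{\alpha,\beta\}$. Substituting arguments from $\{\alpha,\beta\}$ gives $h_\wedge=\wedge$ and $h_\vee=\vee$. Thus every $r_{\alpha\beta}$ is a lattice homomorphism.

These homomorphisms separate points. If $x\not\le y$, choose $x\wedge y\le\alpha\prec\beta\le x$. Then $r(x)=\beta$ and $r(x\wedge y)=\alpha$, so $r(y)=\alpha$. Therefore $L$ embeds into a product of two-element chains and is distributive.

Now let $p$ be any polynomial of $\mathbf A$. Let $\mathbf e_I$ have the top of $L$ in the positions of $I$ and the bottom elsewhere. Define a lattice polynomial $q$ by (2) with $c_I=p(\mathbf e_I)$. Each $r$ sends the bottom to $\alpha$ and the top to $\beta$. Applying $r$ to this expression for $q$ thus gives the disjunctive normal form of the right-hand side of (5). So $r\circ q=r\circ p$ for every $r$, and $p=q$. ∎

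### 3.2. Three attributes

The poset $Q_{\alpha\beta}$ bounds the number of distinct ways in which an attribute value can behave. We shall list examples that exhaust these possibilities and thereby determine the aggregation function.

**Theorem 4.** *If the finite expanded lattice $\mathbf A$ is not purely distributive, then* Pseudo$(n,\mathbf A)$ *and* Quasi$(n,\mathbf A)$ *are NP-complete for every $n\ge3$, even with only two labels.*

**Proof.** It suffices to treat Pseudo$(3,\mathbf A)$. By Lemma 3, some $Q=Q_{\alpha\beta}$ has at least three elements or is a two-element antichain. We use the formulation of Lemma 2.

Put $m=|Q|$, and identify $Q$ with $\{0,\dots,m-1\}$ along a linear extension. Define $M:Q^3\to\{\alpha,\beta\}$ by

$$M(x,y,z)=\beta\iff\begin{cases}x+y+z\ge m&\text{if }m\ge3,\\ x+y+z=1&\text{if }m=2.\end{cases}$$

In both cases $M$ is order-preserving on $Q^3$. Moreover, any two elements $s<s'$ can be distinguished in any argument of $M$. For $m\ge3$, set the other arguments to $m-s'$ and $0$. For $m=2$, set both to $0$.

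*Fixing the aggregation function.* Put a value $\langle s\rangle_i$ into $X_i$ for every $s\in Q$ and $i\in[3]$. Include all $m^3$ examples

$$f(\langle x\rangle_1,\langle y\rangle_2,\langle z\rangle_3)=M(x,y,z).$$

Suppose that $h,\psi_1,\psi_2,\psi_3$ solve an instance containing these examples. Each map $\pi_i(s)=\psi_i(\langle s\rangle_i)$ is injective, because $M$ distinguishes all elements in argument $i$. It is therefore a permutation of $Q$, and

$$h(\pi_1(x),\pi_2(y),\pi_3(z))=M(x,y,z)\quad\text{for all }x,y,z\in Q.$$

Hence $M$ and the maps $\pi_i^{-1}\circ\psi_i$ also form a solution. We may thus assume that $h=M$ and $\psi_i(\langle s\rangle_i)=s$. Write $\psi$ for the union of the maps $\psi_i$.

For values $x,y$ of different attributes and $1\le d\le m-1$, we can now impose

$$\psi(x)+\psi(y)=d.\tag{6}$$

If $m\ge3$, complete $x,y$ to an example with $\langle m-d\rangle$ and label $\beta$, and to another with $\langle m-d-1\rangle$ and label $\alpha$. If $m=2$, complete them with $\langle0\rangle$ and label $\beta$. In each case the new conditions are equivalent to (6).

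*The reduction.* Take an instance of positive 1-in-3-SAT. For each variable $v$, add values $\bar v_i$ and $v_{i,s}$ to $X_i$, for $i\in[3]$ and $0\le s\le m-2$. Using (6), impose

$$\psi(v_{i,s})+\psi(\bar v_j)=s+1\qquad(i\ne j,\ 0\le s\le m-2).$$

The equations with $s=0$ force the three numbers $\psi(\bar v_j)$ to be equal and to lie in $\{0,1\}$. The solutions of the whole system are therefore exactly

$$\psi(\bar v_j)=1-\tau(v),\qquad\psi(v_{i,s})=s+\tau(v),\qquad\tau(v)\in\{0,1\}.$$

Let $(u,v,w)$ be a given triple of variables. If $m=2$, put $f(u_{1,0},v_{2,0},w_{3,0})=\beta$. If $m\ge3$, put

$$f(u_{1,m-2},v_{2,0},w_{3,0})=\alpha,\qquad f(u_{1,m-2},v_{2,1},w_{3,0})=\beta.$$

The last two examples say that $\tau(u)+\tau(v)+\tau(w)$ is at most 1 and at least 1, respectively. So for every $m$ we have imposed exactly $\tau(u)+\tau(v)+\tau(w)=1$. The data can be constructed in polynomial time, and can be interpolated if and only if the given instance is satisfiable. ∎

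**Remark 5.** Theorem 4 applies to a finite chain with any t-norm other than the minimum. Such a t-norm agrees with $\wedge$ when its arguments are bottom or top, so by (2) it is not a lattice polynomial.

This example also shows that three attributes are needed in Theorem 4, unless P = NP. Let $L$ be a chain and let all operations be order-preserving. For a fixed binary polynomial $p$, the equation $p(\varphi(u),\varphi(v))=c$ is equivalent to the following conditions:

- $\varphi(u)>s$ or $\varphi(v)>t$, whenever $p(s,t)<c$;
- $\varphi(u)<s$ or $\varphi(v)<t$, whenever $p(s,t)>c$.

With Boolean variables for the statements $\varphi(u)\ge s$, and the implications between consecutive thresholds, this is an instance of 2-SAT. Trying each $p$ solves Quasi$(2,\mathbf A)$ in polynomial time.

### 3.3. Two attributes

For two attributes we do not determine the polynomial completely. Instead, we determine a digraph associated with it, up to homomorphic equivalence.

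Fix labels $\alpha<\beta$, which need not form a covering pair. For a binary polynomial $p$, let $D_p$ be the digraph on $L$ in which $(x,x')$ is an arc if

$$p(x,y)=\beta\ \text{ and }\ p(x',y)=\alpha\quad\text{for some }y\in L.$$

This digraph has no loops.

Given a loopless digraph $G$, let $X_1$ be its vertex set and $X_2$ its arc set. Define $f_G$ by $f_G(u,e)=\beta$ and $f_G(v,e)=\alpha$ for each arc $e=(u,v)$.

**Lemma 6.** *The instance $f_G$ is solvable if and only if $G\to D_p$ for some binary polynomial $p$ of $\mathbf A$.*

**Proof.** Fix $p$ and $\varphi_1$. The value $e=(u,v)$ occurs in just two examples. A choice of $\varphi_2(e)$ that fits both exists exactly when $(\varphi_1(u),\varphi_1(v))$ is an arc of $D_p$. ∎

**Lemma 7.** *If $L$ is not distributive, there are labels $\alpha<\beta$ and a binary lattice polynomial $p$ such that some vertex of $D_p$ lies on directed cycles of lengths 2 and 3.*

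**Proof.** The lattice $L$ contains a pentagon or a diamond as a sublattice [4]. In each case we give elements $a,b,c$ and unary polynomials $g_b,g_c,g_{ab}$. On $\{a,b,c\}$, each polynomial will equal $\beta$ at the elements in its subscript, and $\alpha$ at the others.

In a pentagon, choose $a<b$ and $c$ with $a\vee c=b\vee c$ and $a\wedge c=b\wedge c$. Take $\alpha=a$, $\beta=b$, and

$$g_b(x)=(x\wedge b)\vee a,\qquad g_c(x)=((x\wedge c)\vee a)\wedge b,\qquad g_{ab}(x)=\big(((x\wedge a)\vee c)\wedge b\big)\vee a.$$

In a diamond with atoms $a,b,c$, take $\alpha=a\wedge b$, $\beta=a$, and

$$g_b(x)=((x\wedge b)\vee c)\wedge a,\qquad g_c(x)=((x\wedge c)\vee b)\wedge a,\qquad g_{ab}(x)=(x\wedge a)\vee g_b(x).$$

In both cases the polynomial

$$p(x,y)=(g_{ab}(x)\wedge g_b(y))\vee(g_b(x)\wedge g_{ab}(y))\vee(g_c(x)\wedge g_c(y))$$

has the values

$$\begin{array}{c|ccc}x\backslash y&a&b&c\\\hline a&\alpha&\beta&\alpha\\ b&\beta&\beta&\alpha\\ c&\alpha&\alpha&\beta\end{array}$$

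Column $a$ gives the arc $(b,a)$, column $b$ gives $(a,c)$, and column $c$ gives $(c,a)$ and $(c,b)$. The required cycles are $c,a,c$ and $c,b,a,c$. ∎

**Theorem 8.** *If the lattice underlying the finite expanded lattice $\mathbf A$ is not distributive, then* Pseudo$(n,\mathbf A)$ *and* Quasi$(n,\mathbf A)$ *are NP-complete for every $n\ge2$, even with only two labels.*

**Proof.** It suffices to treat Pseudo$(2,\mathbf A)$. Take $\alpha,\beta,p$ from Lemma 7. For each binary polynomial $q$ of $\mathbf A$, let $H_q$ be the subdigraph of $D_q$ induced by the vertices lying on two-way infinite directed walks. It is smooth, and every homomorphism from a smooth digraph into $D_q$ has its image in $H_q$.

Among the finitely many $H_q$ with $H_p\to H_q$, choose one that is maximal in the homomorphism quasi-order, and call it $H$. Then, for every binary polynomial $q$,

$$H\to H_q\ \Longrightarrow\ H_q\to H.\tag{7}$$

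Some vertex of $H$ lies on closed directed walks of lengths 2 and 3. A retraction onto a disjoint union of directed cycles would send that vertex into a cycle whose length divides both 2 and 3. This is impossible, since $H$ has no loops. By Theorem 1, deciding whether $G\to H$ is NP-complete. We may restrict the inputs to loopless $G$.

Given $G$, attach to each vertex a new incoming and a new outgoing directed path, each of length $|L|$. Call the result $G^+$. Every walk of length $|L|$ in $D_q$ repeats a vertex, so a homomorphism $G^+\to D_q$ sends $G$ into $H_q$. Conversely, a homomorphism $G\to H_q$ extends to $G^+$ by smoothness.

Let $K$ be the disjoint union of $G^+$ and $H$. If $G\to H$, then $K\to H$, and $f_K$ is solvable by Lemma 6. If $f_K$ is solvable, then $K\to D_q$ for some $q$. Hence $G\to H_q$ and $H\to H_q$, and (7) gives $G\to H$. Thus $G\mapsto f_K$ is the required reduction. ∎

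## 4. An Example

Before turning to distributive lattices, we show that solving (4) separately for each $\omega$ is not enough. Let $L$ be the chain $0<a<1$, represented by $\Omega=\{\omega_1<\omega_2\}$. Consider these eight examples, where a dot marks a pair outside $C$:

$$\begin{array}{c|cccc}&v_1&v_2&v_3&v_4\\\hline u_1&0&0&\cdot&\cdot\\ u_2&0&a&\cdot&\cdot\\ u_3&\cdot&\cdot&a&1\\ u_4&\cdot&\cdot&1&1\end{array}$$

At $\omega_1$, condition (4) is solved by $p_{\omega_1}=\wedge$, with $S_{\omega_1}$ containing all values except $u_1$ and $v_1$. At $\omega_2$, it is solved by $p_{\omega_2}=\vee$ and $S_{\omega_2}=\{u_4,v_4\}$. The data can therefore be interpolated over the four-element Boolean algebra.

However, at $\omega_1$ the upper block has distinct rows, distinct columns and one positive entry, which forces $p_{\omega_1}=\wedge$. Similarly, the lower block forces $p_{\omega_2}=\vee$. This violates (3), so there is no solution over $L$.

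## 5. Complexity over Distributive Lattices

We now take condition (3) into account. Its cost depends on how the lattice is presented.

### 5.1. Lattices given explicitly

**Theorem 9 (cf. [3, Theorem 11]).** *For $n\le3$ and distributive $L$,* Quasi$(n,L)$ *and* Pseudo$(n,L)$ *can be solved in time polynomial in the size of the data and in $|L|$.*

**Proof.** Compute $\Omega$, and try each of the at most $|L|^8$ polynomials (2). For a fixed $p$, introduce a Boolean variable for each statement $x\in S_\omega$. The inclusions in (3) are clauses of length two.

In (4), the condition $p_\omega=0$ gives one clause for each minimal true vector of $p_\omega$. Its length is the number of ones in that vector. Dually, $p_\omega=1$ gives one clause for each maximal false vector. Clauses of length three therefore arise only from

- examples negative at $\omega$, when $p_\omega=y_1\wedge y_2\wedge y_3$;
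- examples positive at $\omega$, when $p_\omega=y_1\vee y_2\vee y_3$.

In the first case, unit clauses force $P_\omega\subseteq S_\omega$. We reject $p$ if an example negative at $\omega$ has all its entries in $P_\omega$. In the second case, unit clauses force $S_\omega\subseteq X\setminus N_\omega$. We reject $p$ if an example positive at $\omega$ has all its entries in $N_\omega$.

If $p$ survives these tests, discard the clauses of length three and solve the remaining instance of 2-SAT. Satisfiability of this instance is clearly necessary. We show that it is sufficient.

Given a solution, replace $S_\omega$ by $P_\omega$ whenever $p_\omega$ is the ternary meet or the constant 0. Replace it by $X\setminus N_\omega$ whenever $p_\omega$ is the ternary join or the constant 1. By the two tests, (4) now holds everywhere.

The first replacement only shrinks sets, and it is made on an upset of $\Omega$. The second only enlarges sets, and it is made on a disjoint downset. Both $P_\omega$ and $X\setminus N_\omega$ decrease as $\omega$ increases. Hence (3) is preserved. ∎

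We can now state the dichotomy.

**Corollary 10.** *Let $\mathbf A$ be a finite expanded lattice and $L$ a finite lattice, each with at least two elements.*

1. Pseudo$(3,\mathbf A)$ *and* Quasi$(3,\mathbf A)$ *are in P if $\mathbf A$ is purely distributive, and NP-complete otherwise.*
2. Pseudo$(2,L)$ *is in P if $L$ is distributive, and NP-complete otherwise.*
3. *For $n\ge2$,* Quasi$(n,L)$ *is in P if $L$ is distributive and $n\le3$, and NP-complete otherwise.*

**Proof.** Theorems 4, 8 and 9 cover everything except part 3 for distributive $L$ and $n\ge4$. For the two-element lattice, this case is [3, Theorem 12]. In any distributive lattice, $r_{\alpha\beta}$ is a homomorphic retraction onto a covering pair. So data with labels in that pair are solvable over $L$ exactly when they are solvable over the pair. ∎

### 5.2. Lattices given by their join-irreducibles

In the *succinct* versions of Pseudo and Quasi, the input includes a poset $\Omega$, the labels are listed as downsets, and $L=\mathcal D(\Omega)$. For fixed $n$ these problems are in NP, by (3) and (4). Since $|L|$ may be exponential in $|\Omega|$, we can no longer try every polynomial. For two attributes this can be avoided.

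**Theorem 11.** *With two attributes, the succinct versions of* Pseudo *and* Quasi *are in P.*

**Proof.** Assume that $C\ne\emptyset$. The coordinates with no negative example form a downset, on which we take $p_\omega=1$ and $S_\omega=X$. Those with no positive example form an upset, on which we take $p_\omega=0$ and $S_\omega=\emptyset$. These choices extend any solution on the other coordinates, so we delete both sets from $\Omega$.

Each remaining $p_\omega$ must be nonconstant. It is determined by the bits $c_{1,\omega}=p_\omega(1,0)$ and $c_{2,\omega}=p_\omega(0,1)$. Condition (4) makes the following *demands*, for $i,j\in\{1,2\}$:

- $a_i\in S_\omega$, if $\mathbf a$ is positive at $\omega$ and $c_{3-i,\omega}=0$;
- $b_j\notin S_\omega$, if $\mathbf b$ is negative at $\omega$ and $c_{j,\omega}=1$.

Beyond these, (4) requires only two things. If $p_\omega=\wedge$, each negative example must have an entry outside $S_\omega$. If $p_\omega=\vee$, each positive example must have an entry inside $S_\omega$.

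Consider the following clauses.

1. $c_{i,\omega'}\Rightarrow c_{i,\omega}$, for $\omega\le\omega'$.
2. $c_{j,\omega}\Rightarrow c_{3-i,\omega'}$, whenever $\omega\le\omega'$ and $a_i=b_j$ for some $\mathbf a$ positive at $\omega'$ and some $\mathbf b$ negative at $\omega$.
3. $c_{1,\omega}\vee c_{2,\omega}$, if some example negative at $\omega$ has both entries in $P_\omega$.
4. $\neg c_{1,\omega}\vee\neg c_{2,\omega}$, if some example positive at $\omega$ has both entries in $N_\omega$.

They form an instance of 2-SAT of polynomial size, and they are necessary by (3) and (4).

Suppose that they are satisfied. Let $I_\omega$ consist of the values demanded to lie in $S_{\omega'}$ for some $\omega'\ge\omega$. Let $O_\omega$ consist of those demanded to lie outside $S_{\omega'}$ for some $\omega'\le\omega$. Then $I_\omega\subseteq P_\omega$ and $O_\omega\subseteq N_\omega$. The clauses of type 2 give $I_\omega\cap O_\omega=\emptyset$. Put

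$$S_\omega=\begin{cases}X\setminus O_\omega&\text{if }p_\omega=\vee,\\ I_\omega&\text{otherwise.}\end{cases}$$

All demands are met. The clauses of types 3 and 4 give the two further requirements, so (4) holds.

By the clauses of type 1, the functions $p_\omega$ satisfy (3), and the coordinates with $p_\omega=\vee$ form a downset. Both $I_\omega$ and $X\setminus O_\omega$ decrease as $\omega$ increases, and the former is contained in the latter. Hence the sets $S_\omega$ satisfy (3) as well. ∎

If $\Omega$ is an antichain, then $L$ is Boolean and (3) imposes nothing. Theorem 9 can then be applied to each coordinate separately, so three attributes remain tractable. Adjoining a single element to the lattice changes this.

**Theorem 12.** *With three attributes, the succinct versions of* Pseudo *and* Quasi *are NP-complete. This holds even if $L$ is a Boolean lattice with a new bottom adjoined, and (4) is solvable at each coordinate separately.*

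**Proof.** We reduce from 3-colourability of a graph $G=(V,E)$. Let $\Omega=\{*\}\cup V$, where $V$ is an antichain and $*$ lies below all of it.

*The construction.* The attribute sets will be disjoint, so we write an example as a set containing one value of each attribute. For $i\in[3]$, let $i'$ and $i''$ be the other two indices, in a fixed order. Define $\sigma:\mathbb Z_9\to[3]$ by the cyclic sequence

$$1,2,3,\ 2,3,1,\ 3,1,2.$$

For every $\ell$ it satisfies

$$\sigma(\ell)\ne\sigma(\ell+1)\quad\text{and}\quad\sigma(\ell)\ne\sigma(\ell+3).\tag{8}$$

We use the following values, for all $i\in[3]$, $v\in V$, $\ell\in\mathbb Z_9$ and $e\in E$:

$$0_i,\ 1_i,\ v_i,\ t_{v,i}\in X_i,\qquad z_{v,\ell}\in X_{\sigma(\ell)},\qquad x_{e,i}\in X_{i'},\qquad y_{e,i}\in X_{i''}.$$

There are four groups of examples.

(a) The eight triples in $\prod_i\{0_i,1_i\}$ have label $\{*\}$ if at least two entries are ones, and label $\emptyset$ otherwise.

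(b) For each $v$ and $\ell$, with $k$ the index different from $\sigma(\ell)$ and $\sigma(\ell+1)$,
$$\{z_{v,\ell},z_{v,\ell+1},t_{v,k}\}\mapsto\{*,v\},\qquad\{z_{v,\ell},z_{v,\ell+1},1_k\}\mapsto\{*\}.$$

(c) For each $v$ and $i$,
$$\{v_i,t_{v,i'},t_{v,i''}\}\mapsto\{*,v\}.$$

(d) For each $i$ and each edge $e=vw$, with its ends taken in a fixed order,
$$\{v_i,x_{e,i},0_{i''}\}\mapsto\emptyset,\qquad\{1_i,x_{e,i},y_{e,i}\}\mapsto\{*\},\qquad\{w_i,0_{i'},y_{e,i}\}\mapsto\emptyset.$$

Let $\mu$ denote the ternary Boolean majority function.

*A solution gives a colouring.* In (a), replacing $0_i$ by $1_i$ can turn an example from negative to positive at $*$. Since $p_*$ is order-preserving, $0_i\notin S_*$ and $1_i\in S_*$. The eight examples then give $p_*=\mu$. By (3), $p_v\le\mu$ for every $v$.

If $p_v=\mu$, the two examples in (b) force exactly one of $z_{v,\ell},z_{v,\ell+1}$ to lie in $S_v$. This cannot hold all around a cycle of length nine. Hence $p_v<\mu$.

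It follows that $p_v$ vanishes at some vector with exactly one zero. Let $\kappa(v)$ be the position of that zero. By monotonicity, $p_v$ vanishes whenever its argument in position $\kappa(v)$ is zero. Group (c) therefore gives $v_{\kappa(v)}\in S_v\subseteq S_*$.

Suppose that an edge $e=vw$ has $\kappa(v)=\kappa(w)=i$. The first and third examples in (d) then exclude both $x_{e,i}$ and $y_{e,i}$ from $S_*$, contradicting the second. Thus $\kappa$ is a proper colouring.

*A colouring gives a solution.* Let $\kappa:V\to[3]$ be proper. Take $p_*=\mu$. Let $S_*$ consist of

- all values $1_i$, $t_{v,i}$, $z_{v,\ell}$ and $v_{\kappa(v)}$;
- for each edge $e=vw$, the values $x_{e,i}$ with $i\ne\kappa(v)$ and $y_{e,i}$ with $i\ne\kappa(w)$.

Groups (a)–(c) satisfy (4) at $*$. In (d), the first and third examples each have exactly one entry in $S_*$. The second has at least two, because $\kappa$ is proper.

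Now fix $v$ and put $j=\kappa(v)$. Define

$$p_v(\mathbf s)=s_j\wedge(s_{j'}\vee s_{j''}),$$
$$S_v=\{v_j,t_{v,1},t_{v,2},t_{v,3}\}\cup\{z_{v,\ell}:\sigma(\ell-1)\ne j\text{ and }\sigma(\ell+1)\ne j\}.$$

Then $p_v\le\mu$ and $S_v\subseteq S_*$, so (3) holds. We check (4) at $v$.

An example that is not in group (b) or (c) for this $v$ has at most one entry in $S_v$. It evaluates to 0, as required. Each example in (c) for $v$ has its $j$th entry and at least one other entry in $S_v$, so it evaluates to 1.

For the pair of examples in (b) with index $\ell$, there are two cases.

- One of $z_{v,\ell},z_{v,\ell+1}$ belongs to $X_j$. By (8) it lies in $S_v$, while the other does not. The example evaluates to 1 exactly when its third entry lies in $S_v$.
- Neither belongs to $X_j$, so $k=j$. At least one of them lies in $S_v$, since otherwise $\sigma(\ell-1)=j=\sigma(\ell+2)$, contrary to (8). Again the example evaluates to 1 exactly when its third entry lies in $S_v$.

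As $t_{v,k}\in S_v$ and $1_k\notin S_v$, condition (4) holds at $v$. This proves that the reduction is correct.

Finally, the verification at $v$ did not use that $\kappa$ is proper. At $*$, we can always solve (4) by taking $p_*=\mu$ and putting into $S_*$ everything except the values $0_i$ and $v_i$. Thus each coordinate is solvable separately for every graph $G$. ∎

**Remark 13.** In this construction $|L|=2^{|V|}+1$. Under the Exponential Time Hypothesis, 3-colourability cannot be decided in time $2^{o(|V|)}$ [9, 10]. Under that hypothesis, the succinct three-attribute problems therefore cannot be solved in time $|L|^{o(1)}$ times a polynomial in the input size. The proof of Theorem 9 achieves a factor $|L|^{O(1)}$.

## 6. Concluding Remarks and Future Work

We have classified three-attribute interpolation over all finite expanded lattices, and two-attribute interpolation over all finite lattices. In both classifications, assuming P $\ne$ NP, the only tractable aggregation functions are the polynomials of a distributive lattice. When that lattice is presented by its join-irreducibles, the largest tractable number of attributes drops from three to two.

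We have not classified two-attribute interpolation over proper expansions of distributive lattices. Both behaviours occur there. Remark 5 gives tractable cases. On the other hand, for a three-element chain with all operations, some $D_p$ is the complete loopless digraph on three vertices, and Lemma 6 encodes 3-colouring. Our results also do not address the question of [3] about Pseudo$(n,L)$ for fixed distributive $L$ and $n\ge4$.

It would also be useful to know which classes of posets $\Omega$ keep the succinct three-attribute problem tractable. Posets whose connected components have bounded width do: each component has polynomially many downsets, and Theorem 9 applies to it separately. By Theorem 12, requiring the Hasse diagram to be a tree is not enough, unless P = NP.
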